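\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Learning Subjective Equilibria with a Single Belief]{Learning Unique Stable Subjective Equilibria with a Single Belief: Linear Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
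We study infinite-horizon linear quadratic games whose players are coupled through commonly observed environment variables, which they regard as exogenous. Arslan and Y\"uksel constructed a subjective equilibrium under beliefs of exogenous uncertainty (SEBEU) for these games. It is computed from a model of the whole system, which the players do not have. We show that it can be learned, by constructing a single belief that depends only on the dimension of the environment variables. Consider any time-invariant game with stable subsystems and a unique stable equilibrium. Assume that the primitive random variables have exponential tails, and that the observation noise has a smooth positive density with finite Fisher information. If all players respond optimally to our belief, then the time-averaged squared distance between their play and the SEBEU play tends to zero almost surely. The noise laws are unknown, the equilibrium may be nonlinear, and the coupling need not be weak or monotone. In the Gaussian case the distance at time $t$ is $\cO(t^{-a})$ for every $a<1/2$, and the exponent $1/2$ is optimal.
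\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a discrete-time dynamic game in which every player controls a linear system of his own and pays a discounted quadratic cost. The players interact only through environment variables, such as prices. These are the output of a further linear system, whose state is hidden and whose inputs are the states and decisions of all players. A player sees his own state and the past environment variables. He knows nothing of how the latter are produced, or of who else is playing, and he treats them as an exogenous random process.

A \textit{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)} \cite{AY23} occurs when the optimal responses to a belief about this process generate the very law that was believed. Arslan and Y\"uksel \cite{AY24} constructed an SEBEU for linear quadratic games with general noise distributions. At their equilibrium each player uses the conditional mean of the state of the entire system. To compute it he needs the dynamics, costs and noise laws of everyone, and in general a nonlinear filter. Yet the concept is meant for players who have none of this information. We ask whether such players can reach the equilibrium by watching the environment variables along one run of the game. The difficulty is that their forecasts drive the data from which they learn, and can destabilize the system.

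The question is close to that of learning rational expectations. The classical results for least squares learning \cite{BS,MS1,EH} require the equilibrium to be stable under an associated differential equation. In dynamic models they typically also confine the estimates to a suitable neighborhood of it. With hidden states, the limit in \cite{MS2} is an equilibrium relative to a fixed list of regressors. Nonparametric learning with feedback is studied in \cite{CW}, again under stability conditions. Whether uniqueness of equilibrium suffices for learnability has been debated, and the answers depend on which shocks the agents observe \cite{McC,Coc}. The work closest in spirit to ours is that of Wenzelburger \cite{Wen}. He estimates the feedback of forecasts within a given finite-dimensional linear model, and obtains global convergence under additional conditions on that model.

In game theory, Kalai and Lehrer \cite{KL} showed that Bayesian players approach equilibrium if the true law of play is absolutely continuous with respect to their beliefs. Beliefs with this property exist for a large countable class of environments \cite{LTF}. No belief has it for all of our games, since they produce uncountably many mutually singular laws. Hypothesis testing leads to approximate equilibrium in finite repeated games \cite{FY}. For linear quadratic games, Chu, Gao and Zhang \cite{CGZ} recently proved that players unaware of their opponents learn a Nash equilibrium, when the state is observed and the best response map satisfies a contraction condition. To our knowledge, none of these results applies to a hidden state of unknown dimension, unknown noise laws and coupling of arbitrary strength.

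{\bf Contributions.}
We construct one belief $\zeta^\circ$, depending only on the dimension of the environment variables. All players hold it, and each is exactly optimal with respect to it. We consider time-invariant games that satisfy the unique solvability condition of \cite{AY24} and whose subsystems and equilibrium dynamics are stable (Assumption~\ref{as:dyn}). The primitive random variables have exponential tails, and the observation noise has a regular positive density (Assumption~\ref{as:noise}). In every such game, the play under $\zeta^\circ$ approaches the SEBEU play, and the believed law of the next environment variable approaches the true one, almost surely in time average (Theorem~\ref{thm:main}). In the Gaussian case the convergence holds at every stage, at the rate $t^{-1/2+o(1)}$, whose exponent cannot be improved (Theorem~\ref{thm:gauss}). We also give a simple market, covered by these theorems, in which fixed autoregressive forecasts of all orders stay uniformly away from the SEBEU.

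The main observation is that, under a moving average belief, the forecast errors follow an autoregression whose coefficients are \textit{affine} in those of the belief. One Newton step therefore leads close to the solution, even from far away. The Jacobian estimated for this step also tells the players how to revise their forecasts nonlinearly without losing track of the underlying exogenous process. The affine structure is akin to the Youla parametrization \cite{YJB} and to Wiener--Hopf methods for rational expectations \cite{Ona}. We borrow diminishing excitation from adaptive control \cite{LW}, a dense list of restarts from \cite{Mar}, and block resampling from \cite{Kun}. For universal prediction without feedback, see \cite{Alg}.

{\bf Notation.}
$\mathbb{N}_0$ is the set of nonnegative integers, a prime denotes transposition, and $|x|_Q^2:=x'Qx$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or sequence, and for the operator norm of a map between sequence spaces. $\|\cdot\|_1$ is the $L^1$ norm of a density or the total variation norm of a measure. Convolution is denoted by $*$, the pseudoinverse by $(\cdot)^+$, and the constant sequence with value $b$ by $b\mathbf{1}$. We let $e_{<t}:=(e_0,\dots,e_{t-1})$. A matrix is stable if its spectral radius is less than one. Outside the Appendix, the letter $C$ without a superscript denotes a constant that depends on the game and may change from line to line.

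\section{Subjective equilibrium and play under a common belief}
\subsection{Model and definitions}

We use the time-invariant infinite-horizon model of \cite{AY24}. There are $N$ decision makers, DM$^1,\dots,$DM$^N$. The state $x_t^i$ and decision $u_t^i$ of DM$^i$, the hidden state $x_t^0$, and the environment variable $y_t\in\mathbb{R}^m$ are finite-dimensional and satisfy, for $t\in\mathbb{N}_0$,
\begin{align}
x_{t+1}^i&=A^ix_t^i+B^iu_t^i+C^iy_t+w_t^i, \label{eq:xi}\\
x_{t+1}^0&=A^0x_t^0+\textstyle\sum_{i=1}^N(B^{1,i}u_t^i+B^{2,i}x_t^i)+w_t^0,\\
y_t&=Dx_t^0+\textstyle\sum_{i=1}^N(E^{1,i}u_t^i+E^{2,i}x_t^i)+\xi_t. \label{eq:y}
\end{align}
DM$^i$ chooses $u_t^i$ knowing his own states up to time $t$, his past decisions, and $Y_{t-1}:=(y_0,\dots,y_{t-1})$. His cost is
$$E\sum_{t\ge0}(\beta^i)^t\Big(|x_t^i|_{Q^i}^2+|u_t^i|_{R^i}^2+2y_t'(K^iu_t^i+L^ix_t^i)\Big),$$
where $\beta^i\in(0,1)$, the matrices $Q^i,R^i$ are positive definite, and $(A^i,B^i)$ is stabilizable. Let $X_t:=(x_t^i)_{i=0}^N$ and $W_t:=(w_t^i)_{i=0}^N$.

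\begin{assum}\label{as:noise}\mbox{}
\begin{itemize}
\item[(i)] $X_0,W_0,W_1,\dots,\xi_0,\xi_1,\dots$ are independent, and each of the sequences $(W_t)$, $(\xi_t)$ is identically distributed.
\item[(ii)] $E\exp\big(c(|X_0|+|W_0|+|\xi_0|)\big)<\infty$ for some $c>0$.
\item[(iii)] $\xi_0$ has a positive, continuously differentiable density $\varphi$ with $\int|\nabla\varphi|^2/\varphi<\infty$.
\end{itemize}
\end{assum}

The laws of $X_0$ and $W_0$ may be discrete or degenerate.

A \textit{belief} is a probability law $\zeta$ for $(y_t)_{t\ge0}$ whose second moments grow at most polynomially. Its \textit{forecasts} are the functions
$$f_{t,n}:=E^\zeta[y_{t+n}\mid Y_{t-1}],\qquad f_t:=(f_{t,n})_{n\ge0}.$$
Suppose that DM$^i$ takes $(y_t)$ to be an exogenous process with law $\zeta$, independent of his own initial state and noise. His optimal strategy is then
\begin{equation}\label{eq:br}
u_t^i=F^ix_t^i+\textstyle\sum_{n\ge0}G_n^if_{t,n}+H^i;
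\end{equation}
see \cite{AY24} and the Appendix. The coefficients depend only on the data of DM$^i$, and $G_n^i$ decays geometrically in $n$.

\begin{defn}
The \textit{play under} $\zeta$ is the process generated by (\ref{eq:xi})--(\ref{eq:br}) when every DM uses the forecasts of $\zeta$. These strategies form an \textit{SEBEU} if the law of $(y_t)$ in this play is $\zeta$.
\end{defn}

The beliefs used below have positive finite-dimensional densities. Since $\xi_t$ has a density, the play does not depend on the versions chosen for their forecasts.

Substituting (\ref{eq:br}) into the dynamics gives
\begin{align}
y_t&=\cD X_t+\textstyle\sum_{n}\cG_n^yf_{t,n}+\cH^y+\xi_t,\label{eq:ry}\\
X_{t+1}&=\cA X_t+\textstyle\sum_{n}\cG_n^Xf_{t,n}+\cH^X+\cC y_t+W_t,\label{eq:rx}
\end{align}
with $\cG_n^y,\cG_n^X$ decaying geometrically. We absorb the noise means into $\cH^y,\cH^X$, so that $\xi_t$ and $W_t$ are centered from now on.

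\begin{assum}\label{as:dyn}\mbox{}
\begin{itemize}
\item[(i)] $\cA$ is stable; that is, $A^0$ and all $A^i+B^iF^i$ are stable.
\item[(ii)] For every $x$, the equations
$$v_t=\cD\chi_t+\textstyle\sum_n\cG_n^yv_{t+n},\qquad \chi_{t+1}=\cA\chi_t+\sum_n\cG_n^Xv_{t+n}+\cC v_t,\qquad\chi_0=x$$
have exactly one bounded solution, written $v_t=a_tx$. Moreover, $a_t\to0$.
\end{itemize}
\end{assum}

Part (ii) is the homogeneous form of \cite[Assumption 3.2.2]{AY24}, together with stability of the equilibrium dynamics. Indeed, uniqueness gives $\chi_t=\cA_*^tx$ and $a_t=a_0\cA_*^t$, where $\cA_*:=\cA+\sum_n\cG_n^Xa_n+\cC a_0$. Since $v_t\to0$ and $\cA$ is stable, $\chi_t\to0$. Hence $\cA_*$ is stable and $a_t$ decays geometrically. Both assumptions are in force throughout Section~\ref{se:learn}.

\section{Learning in linear quadratic systems}\label{se:learn}

We first express the distance from equilibrium as the error in predicting an exogenous process. We then construct the belief and show that this error vanishes.

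\subsection{Implied innovations}

Here $\rho\in(0,1)$ depends on the game. It is taken close enough to one for the geometric bounds of this subsection, and is fixed afterwards. For a sequence $g=(g_n)_{n\ge0}$ we put $\|g\|:=\sum_n\rho^n|g_n|$.

Let $\cK$ be the steady-state Kalman predictor gain for $(\cA,\cD,\mathrm{cov}[W_0],\mathrm{cov}[\xi_0])$. It exists, and $\cF:=\cA-\cK\cD$ is stable, because $\cA$ is stable and $\mathrm{cov}[\xi_0]$ is positive definite \cite{AM}. For the play under any belief, set $\chi_0:=0$ and
\begin{equation}\label{eq:filter}
\begin{aligned}
e_t&:=y_t-\cD\chi_t-\textstyle\sum_n\cG_n^yf_{t,n}-\cH^y,\\
\chi_{t+1}&:=\cA\chi_t+\textstyle\sum_n\cG_n^Xf_{t,n}+\cH^X+\cC y_t+\cK e_t.
\end{aligned}
\end{equation}
These quantities serve the analysis only; the DMs cannot compute them. With $\tilde X_t:=X_t-\chi_t$,
\begin{equation}\label{eq:e}
e_t=\cD\tilde X_t+\xi_t,\qquad \tilde X_{t+1}=\cA\tilde X_t+W_t-\cK e_t=\cF\tilde X_t+W_t-\cK\xi_t .
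\end{equation}
Thus $e$ does not depend on the belief, and $e_{<t}$ and $Y_{t-1}$ determine each other. The response of $e$ to $\xi$ is convolution with $\mathcal{M}(z):=I-z\cD(I-z\cF)^{-1}\cK$. Its inverse $I+z\cD(I-z\cA)^{-1}\cK$ has summable coefficients.

Let $P$ be the law of $e$, and let $\bar P$ be its law when $\tilde X_0$ has the stationary distribution. Under $\bar P$, the process $e$ is ergodic, centered and uncorrelated in time, with a positive definite covariance $S$. It need not be a martingale difference sequence. Under both laws, $e_t$ and $\tilde X_t$ have uniformly bounded exponential moments, so they are $\cO(\log t)$ almost surely.

\begin{lem}\label{lem:noise}\mbox{}
\begin{itemize}
\item[(i)] For a square-summable deterministic sequence $w$, the laws of $(\xi_t)$ and $(\xi_t+w_t)$ are equivalent, and are within $C|w|$ in total variation.
\item[(ii)] $P$ and $\bar P$ are equivalent.
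\item[(iii)] Under $\bar P$, the joint law of $e_{<t}$ and $(e_s)_{s\ge t+l}$ is within $C\rho^l$ of the product of its marginals in total variation.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the argument of \cite{She}. We have $\int(\sqrt{\varphi(\cdot+w_t)}-\sqrt\varphi)^2\le C|w_t|^2$. Squared Hellinger distances are subadditive over products, which gives the bound. Kakutani's theorem gives equivalence.

Adding $x$ to $\tilde X_0$ and subtracting $\cD\cA^tx$ from each $\xi_t$ leaves $e$ unchanged. By (i), the laws of $e$ from two initial states that differ by $x$ are equivalent and within $C|x|$. This proves (ii). For (iii), restart (\ref{eq:e}) at time $t$ from an independent stationary state, using the same noise. At time $t+l$ the two states differ by at most $C\rho^l$ in mean. Apply the last bound conditionally at that time.
\end{proof}

For a polynomially bounded sequence $v$, let $\cE(x,v)$ be the sequence $e$ that (\ref{eq:filter}) produces from $\chi_0=x$ when $y_t=v_t$ and $f_{t,n}=v_{t+n}$. It is affine:
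$$\cE(x,v)=\cT v-(\cD\cF^nx)_{n\ge0}+\cE(0,0).$$
This defines a block matrix $\cT$ with $|\cT_{t,s}|\le C\rho^{|t-s|}$.

\begin{lem}\label{lem:T}
$\cT$ has an inverse with $|(\cT^{-1})_{t,s}|\le C\rho^{|t-s|}$, and $\cT^{-1}(\cD\cF^nx)_n=(a_nx)_n$. Moreover, $\cE_n(0,b\mathbf{1})=\Xi(b-b^*)+\cO(\rho^n(1+|b|))$ for some invertible matrix $\Xi$ and vector $b^*$.
\end{lem}

\begin{proof}
Assumption~\ref{as:dyn}(ii) says that a bounded $v$ satisfies $\cT v=(\cD\cF^nx)_n$ if and only if $v=(a_nx)_n$. In particular $\cT$ is injective on bounded sequences.

For a bounded two-sided $v$, run the recursion defining $\cE$ from time $-\infty$, without the constants. The output is $\bar\cT v$, where $\bar\cT$ is a convolution with geometrically decaying kernel. If $v_+$ is the restriction of $v$ to $t\ge0$, then
$$(\bar\cT v)_+=\cT v_+-(\cD\cF^n\chi_0(v))_n,\qquad|\chi_0(v)|\le C\textstyle\sum_s\rho^{|s|}|v_s|.$$
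Define the symbol $\Xi(z)$ by $\bar\cT(z^tw)_t=(z^t\Xi(z)w)_t$. Suppose $\Xi(z)w=0$ with $|z|=1$. Taking real and imaginary parts shows that $z^tw=a_t\chi_0\to0$, so $w=0$. Hence $\Xi(z)^{-1}$ is analytic near the unit circle, and $\bar\cT^{-1}$ has a geometrically decaying kernel.

Given $g$ supported at a point $s\ge0$, put $\bar v:=\bar\cT^{-1}g$ and $v_t:=\bar v_t-a_t\chi_0(\bar v)$ for $t\ge0$. Then $\cT v=g$ and $|v_t|\le C(\rho^{|t-s|}+\rho^{t+s})|g|$. This gives a right inverse with the stated decay, and it is two-sided by injectivity. The last claim holds with $\Xi:=\Xi(1)$, since $\cE_n(0,0)$ converges geometrically.
\end{proof}

Define
$$g_t:=\cE(\chi_t,f_t),\qquad g_t^*:=(E[e_{t+n}\mid e_{<t}])_{n\ge0}.$$
The \textit{implied innovations} $g_t$ are the future values of $e$ under which the forecasts $f_t$ would come true. Let $\eps_t:=y_t-f_{t,0}$ be the forecast error, and let $\nu_{t,j}:=f_{t+1,j-1}-f_{t,j}$, $j\ge1$, be the forecast revisions. We let $\cT$ act on sequences indexed from $1$ by relabeling. With $h_j:=\cD\cF^{j-1}(\cC+\cK)$,
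\begin{equation}\label{eq:key}
e_t=\eps_t+g_{t,0},\qquad g_{t+1,j-1}=g_{t,j}+(\cT\nu_t)_j-h_j\eps_t .
\end{equation}
The first identity is immediate. For the second, note that $\chi_{t+1}$ exceeds by $(\cC+\cK)\eps_t$ the state reached after one step of the recursion defining $\cE(\chi_t,f_t)$.

\begin{lem}\label{lem:compare}
There is exactly one SEBEU play $(y^*,X^*,u^*)$ with $\sup_tE|y_t^*|^2<\infty$. The play under any belief whose forecasts are polynomially bounded in $n$, driven by the same primitive random variables, satisfies
\begin{equation}\label{eq:compare}
|y_t-y_t^*|+|X_t-X_t^*|+|u_t-u_t^*|\le C\sum_{s\le t}\rho^{t-s}\|g_s-g_s^*\|.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:T},
\begin{equation}\label{eq:f}
f_t=(a_n\chi_t)_n+\cT^{-1}(g_t-\cE(0,0)),\qquad y_t=f_{t,0}+e_t-g_{t,0}.
\end{equation}
Substituting in (\ref{eq:filter}) gives a recursion for $\chi_t$ with the stable matrix $\cA_*$. It is driven by $e_t$ and by an affine function of $g_t$ that is Lipschitz for $\|\cdot\|$.

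At an SEBEU with bounded second moments, conditioning (\ref{eq:filter}) at the times $t+n$ on $Y_{t-1}$ gives $g_t=g_t^*$. This determines the play. Conversely, define a play by (\ref{eq:f}) with $g_t=g_t^*$. It has bounded second moments. By (\ref{eq:key}), $\eps_t$ and $\nu_t$ have conditional mean zero given $Y_{t-1}$. Hence $f_t$ is the true forecast, and the play is an SEBEU. Finally, subtract the two recursions for $\chi_t$, and use $X_t-X_t^*=\chi_t-\chi_t^*$ and (\ref{eq:br}), to obtain (\ref{eq:compare}).
\end{proof}

This is the equilibrium of \cite[Theorem 3.2.3]{AY24}.

A \textit{parameter} is a pair $\theta=(b,\psi)$, where $b\in\mathbb{R}^m$ and $\psi=(\psi_j)_{j\ge1}$ is a square-summable sequence of $m\times m$ matrices. Parameters form a Hilbert space $\Theta$. Let $\Theta_\ell$ be the subspace on which $\psi_j=0$ for $j>\ell$. Define the \textit{residual} $r(\theta)\in\Theta$ by
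$$r_0(\theta):=\Xi(b-b^*),\qquad r_j(\theta):=(\cT\psi)_j-h_j,\quad j\ge1.$$
Under the moving average belief $y_t=b+\eps_t+\sum_j\psi_j\eps_{t-j}$, (\ref{eq:key}) shows that the actual errors obey $\eps_t+r_0+\sum_jr_j\eps_{t-j}=e_t$, up to a transient. By Lemma~\ref{lem:T},
\begin{equation}\label{eq:affine}
r(\theta)=\bT(\theta-\theta^*),\qquad\bT(b,\psi):=(\Xi b,\cT\psi),
\end{equation}
where $\bT$ is bounded and boundedly invertible. Here $\theta^*=(b^*,\psi^*)$, and $\psi_j^*=a_{j-1}(\cC+\cK)$ decays geometrically.

\subsection{Construction of the belief}\label{ss:belief}

Time is divided into epochs $k=8,9,\dots$. In epoch $k$ we write
$$\ell:=k^2,\qquad p:=\lfloor\sqrt k\rfloor,\qquad\delta_k:=2^{\sqrt k-k/2},\qquad\langle w\rangle_t:=\max_{s\le t}\exp\big(-\tfrac{t-s}{\ell}\big)|w_s|.$$
Let $\iota_1,\dots,\iota_d$ be the coordinate basis of $\Theta_\ell$. Fix \textit{restart values} $\bar\theta_k\in\Theta_{k^2}$ with $|\bar\theta_k|\le k$, such that every finitely supported rational parameter equals $\bar\theta_k=\bar\theta_{k+1}=\dots=\bar\theta_{2k}$ for infinitely many $k$.

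The belief $\zeta^\circ$ is the law of a process built from an auxiliary process $\tilde e$, which will serve as the DMs' proxy for $e$. Put
$$\hat g_{t,n}:=E^{\zeta^\circ}[\tilde e_{t+n}\mid\tilde e_{<t}],\qquad\eps_t:=\tilde e_t-\hat g_{t,0},\qquad\eta_{t,j}:=\hat g_{t+1,j-1}-\hat g_{t,j}\quad(j\ge1),$$
\begin{equation}\label{eq:belief}
y_t:=b^{(t-\ell)}+\eps_t+\sum_{s<t}\big(\psi^{(s)}\eps_s+\Pi^{(s)}\eta_s\big)_{t-s}.
\end{equation}
The parameter $\theta^{(s)}=(b^{(s)},\psi^{(s)})$ and the linear map $\Pi^{(s)}$ are functions of $\tilde e_{<s}$, and $b^{(s)}=0$ for $s<0$. They and the law of $\tilde e$ are specified as follows. Start with $\theta_8=0$ and $\hat S=I$. Epoch $k$ has three steps.

\smallskip
\textit{1. Testing.} There are $d+2$ blocks of $2^k$ stages each: a rest block, and then test blocks $0,\dots,d$. In them, the $\tilde e_t$ are drawn independently from $\mathcal{N}(0,\hat S)$ and $\Pi^{(t)}=0$. The parameter is $\theta_k$ in the rest block and in test block $0$. It is $\theta_k+\delta_k\iota_i$ in test block $i\ge1$.

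\smallskip
\textit{2. Updating.} Let $\hat r^i\in\Theta_{2\ell}$ be the least-norm minimizer of
$$\textstyle\sum_{t\text{ in test block }i}\big|\eps_t+r_0+\sum_{j=1}^{2\ell}r_j\eps_{t-j}\big|^2.$$
Define $\hat\bT:\Theta_\ell\to\Theta$ and the next parameter by
$$\hat\bT\iota_i:=(\hat r^i-\hat r^0)/\delta_k,\qquad\theta_{k+1}:=\theta_k-\hat\bT^+\hat r^0.$$
A test block \textit{passes} if $\langle\eps\rangle_t\le k^2$ throughout it. The epoch is \textit{accepted} if all its test blocks pass, $|\hat\bT^+|\le k$, and $|\theta_{k+1}|\le k$. In that case we make three further updates.
\begin{itemize}
\item $\hat S$ becomes $2^{-k}I$ plus the average of $\eps_t\eps_t'$ over test block $0$.
\item For a sequence $\eta$ of vectors, form the parameter with $b=0$ whose $\psi_j$ has first column $\eta_j$ and other columns zero. Apply $\hat\bT^+$, and let $\Pi\eta$ be the sequence of first columns of the resulting matrices.
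\item From test block $0$ take $\lfloor2^k/(2\ell)\rfloor$ strings of $p$ consecutive errors, one every $2\ell$ stages, and subtract their average from each. Let $\hat q_k$ be their empirical law convolved with $\mathcal{N}(0,k^{-14}I)$. Put $q_k:=\mathcal{N}(0,\hat S)^{\otimes p}$ if this density is within $k^{-6}$ of $\hat q_k$ in $L^1$, and $q_k:=\hat q_k$ otherwise.
\end{itemize}
If the epoch is not accepted, set instead $\theta_{k+1}:=\bar\theta_k$, $\hat S:=I$, $\Pi:=0$ and $q_k:=\mathcal{N}(0,I)^{\otimes p}$.

\smallskip
\textit{3. Main block.} It consists of $k^32^k$ segments of $p$ stages each, with $\theta^{(t)}=\theta_{k+1}$ and $\Pi^{(t)}=\Pi$. On each segment, $\tilde e$ is drawn afresh from $q_k$.

\smallskip
This completes the definition, which involves no datum of the game other than $m$. Each epoch is at least twice as long as the preceding one, and this ratio is bounded. For $t$ in epoch $k$ we have $t=2^{k+o(k)}$. The stages outside the main blocks have density zero.

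Since $q_k$ is centered, $\hat g_{t,n}$ vanishes unless $t$ and $t+n$ lie in the same segment, and $|\hat g_{t,n}|\le2k^2$. The second moments of (\ref{eq:belief}) therefore grow at most like a power of $\log t$. Also, $y_t-\tilde e_t$ is a function of $\tilde e_{<t}$. So the DMs can compute $\tilde e$, and all the quantities above, from the observed $y$. Under $\zeta^\circ$, both $\eps$ and $\eta$ are martingale differences. Hence $f_{t,n}$ is the forecast of the first term of (\ref{eq:belief}) at time $t+n$, which we call the \textit{level}, plus the terms of the sum with $s<t$. In particular $\eps_t=y_t-f_{t,0}$, as before.

\subsection{Convergence of the parameters}

From now on we consider the actual play under $\zeta^\circ$, and $t$ lies in epoch $k$. We write $\tO(a)$ for a quantity bounded by $ck^ca$ for all large $k$, where $c$ may depend on the game and the sample path. A quantity is \textit{negligible} if it is $\cO(\exp(-ck^2))$ for some $c>0$.

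Let $\lambda_t$ be the value that $g_t$ would take if the environment variables were the levels and the forecasts were those of the levels. Superposition and (\ref{eq:key}) give
\begin{equation}\label{eq:basic}
\begin{gathered}
e_t=\eps_t+g_{t,0},\qquad g_{t,n}=\lambda_{t,n}+\kappa_{t,n}+\sum_{s<t}r_{t+n-s}(\theta^{(s)})\eps_s,\\
\kappa_{t,n}:=\sum_{s<t}(\cT\Pi^{(s)}\eta_s)_{t+n-s}.
\end{gathered}
\end{equation}
The following bounds hold with deterministic constants.
\begin{itemize}
\item[(a)] $|r_j(\theta^{(s)})|\le Ck\rho^{\max(j-\ell,0)}$ for $s\le t$.
\item[(b)] $\sup_n|\kappa_{t,n}|=\tO(1)$. It is negligible if $\eta_s=0$ for $t-2\ell\le s<t$.
\item[(c)] $\|\lambda_t\|\le Ck$. Up to a negligible error, $\lambda_t$ is a function of $(b^{(s)})_{t-2\ell\le s\le t}$ and satisfies, for $|b|\le k+1$,
$$\|\lambda_t-\Xi(b-b^*)\mathbf{1}\|\le C\max_{t-2\ell\le s\le t}|b^{(s)}-b|.$$
\end{itemize}
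Here (a) and (b) follow from the decay of $\cT$, because $\psi^{(s)}$ and $\Pi^{(s)}\eta_s$ vanish beyond the index $\ell$. For (c), consider the forecast made at time $s\le t$ of the level at time $s+n$. Its weight in $\|\lambda_t\|$ decays geometrically in $t-s+n$, and its norm is at most $k+n+1$. If $t-s+n\le\ell/2$, it equals the level itself, by the delay in (\ref{eq:belief}). If all levels and forecasts were $b$, then $\lambda_{t,n}$ would be $\cE_{t+n}(0,b\mathbf{1})$. Lemma~\ref{lem:T} now gives (c).

We first show that a block that passes yields an accurate estimate, whatever its parameter.

\begin{lem}\label{lem:est}
Almost surely, in the test blocks that pass, the estimate $\hat r$ and the parameter $\theta$ of the block satisfy $|\hat r-r(\theta)|=\tO(2^{-k/2})$.
\end{lem}

\begin{proof}
Let the block begin at $\tau$, and write $r_j=r_j(\theta)$. Call a quantity \textit{known} if it is determined by $X_0$ and the noise before $\tau$. By (\ref{eq:basic}) and (a)--(c), on the block
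\begin{equation}\label{eq:ar}
\eps_t+r_0+\textstyle\sum_{j=1}^{t-\tau}r_j\eps_{t-j}=e_t+\omega_t,
\end{equation}
where $\omega_t$ is known up to an error with a deterministic negligible bound. If the block passes, then $\sum_t|\omega_t|=\tO(1)$, and this remains true when the upper limit $t-\tau$ is replaced by $2\ell$.

Let $\gamma_j$ be the coefficients of the formal power series $(I+\sum_{j\ge1}r_jz^j)^{-1}$, with $\gamma_j=0$ for $j<0$. Put $\Gamma^2:=\sum_{j<2^k}|\gamma_j|^2$. These quantities are known. With convolutions restricted to the block, $\eps=\gamma*(e+\omega-r_0\mathbf{1})$.

\textit{Step 1: passing forces $\Gamma\le k^6$.} Condition on all primitive variables except the $\xi_t$ of the block. Up to $\Gamma$ times a negligible number, the last error of the block is affine in these $\xi_t$. Its coefficients are the first $2^k$ terms of $\gamma*\mathcal{M}$. As $\mathcal{M}^{-1}$ is summable, some coordinate has a coefficient vector of norm at least $\Gamma/C$. By Lemma~\ref{lem:noise}(i), applied to shifts along that vector, a linear form in $\xi$ of unit norm lies in a given interval of length $u$ with probability at most $Cu$. So the probability that $\Gamma>k^6$ and the block passes is $\cO(k^{-4})$. An epoch has $\cO(k^2)$ test blocks. By the Borel--Cantelli lemma, this happens only finitely often.

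\textit{Step 2: empirical moments.} Obtain $\bar e$ by restarting (\ref{eq:e}) at $\tau$ from an independent stationary state. It is stationary and independent of the known quantities, and $\sum_{t\ge\tau}|e_t-\bar e_t|=\tO(1)$. Let $\mu:=-\gamma*(r_0\mathbf{1})$, which is known. For $|j|\le2\ell$, consider
$$\sum_t\bar e_t,\qquad|\gamma*\bar e|,\qquad\sum_t\mu_t\bar e_{t-j}',\qquad\sum_t\big((\gamma*\bar e)_t\bar e_{t-j}'-\gamma_jS\big),$$
where all time indices lie in the block. Their conditional second moments are at most $C2^k$, $C2^k\Gamma^2$, $C|\mu|^2$ and $C2^k\Gamma^2$, respectively. The first three bounds hold because $\bar e$ is uncorrelated. For the last, $\bar e$ is a summable linear filter of independent centered vectors with bounded fourth moments. Each entry of the sum is thus a centered quadratic form in these vectors, with squared Hilbert--Schmidt norm at most $C2^k\Gamma^2$.

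An epoch has $\cO(k^4)$ such quantities. By the Chebyshev inequality and the Borel--Cantelli lemma, each is eventually at most $k^3$ times the square root of its bound. If the block passes, Step~1 gives $|\eps-\mu-\gamma*\bar e|=\tO(1)$, and hence $|\mu|=\tO(2^{k/2})$. Boundary terms contribute $\tO(1)$ to each sum. Writing $\mathrm{av}$ for the average over the block, we conclude that
\begin{equation}\label{eq:mom}
\mathrm{av}(e_{t-j})=\tO(2^{-k/2}),\qquad\mathrm{av}(\eps_{t-i}e_{t-j}')=\gamma_{j-i}S+\tO(2^{-k/2})
\end{equation}
for $1\le i\le2\ell$ and $0\le j\le2\ell$.

\textit{Step 3: the regression.} Stack $\phi_t:=(1,\eps_{t-1},\dots,\eps_{t-2\ell})$ and $\bar\phi_t:=(1,e_{t-1},\dots,e_{t-2\ell})$. By (\ref{eq:mom}), $Z:=\mathrm{av}(\phi_t\bar\phi_t')$ is within $\tO(2^{-k/2})$ of a block triangular matrix with off-diagonal block $\tO(1)$ and diagonal blocks $1$ and $(\gamma_{j-i}S)_{i,j}$. The last of these is triangular Toeplitz, and the nonzero blocks of its inverse are $S^{-1}$ and $S^{-1}r_{j-i}$, $j>i$. Thus $|Z^{-1}|=\tO(1)$. The Cauchy--Schwarz inequality gives
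$$|Z'v|^2\le v'\,\mathrm{av}(\phi_t\phi_t')\,v\cdot\mathrm{av}|\bar\phi_t|^2,$$
so $\mathrm{av}(\phi_t\phi_t')$ has an inverse of norm $\tO(1)$. By (\ref{eq:mom}) with $j=0$, $\mathrm{av}(\phi_te_t')=\tO(2^{-k/2})$. The normal equations and the version of (\ref{eq:ar}) with $2\ell$ lags now give the claim. The part of $r$ beyond $2\ell$ is negligible by (a).
\end{proof}

Call a parameter $\theta$ \textit{stabilizing} if $\psi_j$ decays geometrically and $I+\sum_{j\ge1}r_j(\theta)z^j$ is invertible for $|z|\le1$. The parameter $\theta^*$ is stabilizing. So is some finitely supported rational parameter, because $\cT$ is bounded on summable sequences.

\begin{lem}\label{lem:stab}
Let $\theta$ be stabilizing and let $k$ be large. If $|\theta^{(s)}-\theta|\le k^{-3}$ for $\tau\le s\le t$, then
\begin{equation}\label{eq:stab}
\langle\eps\rangle_t\le C\langle e-\lambda_{\cdot,0}-\kappa_{\cdot,0}\rangle_t+Ck^3\exp\big(-\tfrac{t-\tau}{\ell}\big)\langle\eps\rangle_{\tau-1}.
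\end{equation}
Here all brackets use $\ell=k^2$, and $C$ may depend on $\theta$.
\end{lem}

\begin{proof}
A causal linear map whose coefficient at lag $j$ is bounded by $c_j$ has norm at most $\sum_jc_j\exp(j/\ell)$ for $\langle\cdot\rangle_t$. In (\ref{eq:basic}) with $n=0$, split $\eps$ into its parts before and from $\tau$. By (a), the first part enters through a map of norm at most $Ck^3$. The second enters through convolution with $I+\sum_{j\ge1}r_j(\theta)z^j$, plus a perturbation. The inverse of this convolution has geometrically decaying coefficients, so its norm is at most $C$. The perturbation has norm $\cO(1/k)$: its coefficients are $\cO(k^{-3})$ up to lag $2\ell$, and the remaining lags are negligible. It can therefore be absorbed in the left side.
\end{proof}

\begin{prop}\label{prop:par}
Almost surely, all but finitely many epochs are accepted, and
$$|\theta^{(t)}-\theta^*|=\cO(\delta_k),\qquad\|g_t-\kappa_t\|=\tO(\delta_k),\qquad\|\kappa_t-\hat g_t\|=\tO(2^{-\sqrt k}).$$
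\end{prop}

\begin{proof}
Suppose that $k$ is large and all test blocks of epoch $k$ pass. By Lemma~\ref{lem:est} and (\ref{eq:affine}), $\hat\bT$ is within $\tO(2^{-\sqrt k})$ of the restriction of $\bT$ to $\Theta_\ell$. So $\hat\bT$ is injective, $|\hat\bT^+|\le C$, and
\begin{equation}\label{eq:inv}
|\hat\bT^+\bT\theta-\theta|\le\tO(2^{-\sqrt k})|\theta|+C\,\mathrm{dist}(\theta,\Theta_\ell),\qquad\theta\in\Theta.
\end{equation}
Taking $\theta=\theta_k-\theta^*$ gives
\begin{equation}\label{eq:newton}
|\theta_{k+1}-\theta^*|\le\tO(2^{-\sqrt k})|\theta_k-\theta^*|+\tO(2^{-k/2}).
\end{equation}
Since $|\theta_k|\le k$, the right side is $\tO(2^{-\sqrt k})$. In particular the epoch is accepted.

The first term on the right of (\ref{eq:stab}) is always $\tO(1)$. In test blocks it is $\cO(k)$, because the rest block makes $\langle\kappa_{\cdot,0}\rangle_t$ negligible. Hence a late epoch is accepted whenever Lemma~\ref{lem:stab} applies to its test blocks with a last term at most one.

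\textit{Infinitely many epochs are accepted.} Suppose not. Take a stabilizing $\theta$ with $\bar\theta_{k/2}=\dots=\bar\theta_k=\theta$ for arbitrarily large even $k$. Lemma~\ref{lem:stab} applies in epoch $k$, with $\tau$ the start of the main block of epoch $k/2$. By (\ref{eq:basic}), $1+\max_{s\le t}|\eps_s|$ grows by at most a factor $\tO(1)$ per stage. So $\langle\eps\rangle_{\tau-1}\le\exp(\cO(\tau\log k))$, whereas $t\ge2^{k/2-1}\tau$. The last term of (\ref{eq:stab}) tends to zero, and epoch $k$ is accepted. This is a contradiction.

\textit{Acceptance persists.} Suppose epoch $k-1$ is accepted, with $k$ large, and let its main block start at $\tau$. By (\ref{eq:newton}), Lemma~\ref{lem:stab} applies with $\theta=\theta^*$ until the test blocks of epoch $k$ end. Acceptance of epoch $k-1$ gives $|\eps_s|\le k^2\exp((\tau-s)/(k-1)^2)$ for $s<\tau$. Thus $\langle\eps\rangle_{\tau-1}\le Ck^2\exp(3\tau/k^3)$. Since $t-\tau\ge\tau/2$, the last term of (\ref{eq:stab}) is negligible, and epoch $k$ is accepted. The lemma then applies to the main block of epoch $k$ too, and $\langle\eps\rangle_t=\tO(1)$ throughout the epoch.

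Now (\ref{eq:newton}) holds for all large $k$, with a first factor below $1/4$. Hence $|\theta_k-\theta^*|=\tO(2^{-k/2})$, which gives the first bound. The second follows from (\ref{eq:affine}), (\ref{eq:basic}), (a), and (c) with $b=b^*$.

For the third, $\eta_s$ vanishes beyond the index $p$, so $\cT^{-1}\eta_s$ is negligible beyond $\ell$. Apply (\ref{eq:inv}) to the parameter whose first columns are $\cT^{-1}\eta_s$ and whose other entries vanish. This gives $|\cT\Pi^{(s)}\eta_s-\eta_s|=\tO(2^{-\sqrt k})$ for $t-2\ell\le s<t$. Earlier $s$ contribute negligibly to $\kappa_t$. Finally, $\sum_{s<t}\eta_{s,t+n-s}$ telescopes to $\hat g_{t,n}$.
\end{proof}

Two consequences of the proposition and (b) will be used:
\begin{equation}\label{eq:proxy}
\tilde e_t-e_t=\hat g_{t,0}-g_{t,0}=\tO(2^{-\sqrt k}),\qquad\text{and}\qquad\eps_t-e_t=\tO(\delta_k)\ \text{ in test blocks.}
\end{equation}
So the DMs recover the exogenous process $e$, although their forecasts feed back into everything they observe.

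\subsection{General case}

Let $\bar q_k$ be the density of $p$ consecutive values of $e$ under $\bar P$. Everything computed in Subsection~\ref{ss:belief} is a causal function of $e$. By Lemma~\ref{lem:noise}(ii), almost sure statements about these quantities may be proved under $\bar P$.

\begin{lem}\label{lem:dens}
Almost surely, $|\hat S-S|=\tO(\delta_k)$ and $\|\hat q_k-\bar q_k\|_1=o(k^{-6})$.
\end{lem}

\begin{proof}
Work under $\bar P$. As in Step~2 of Lemma~\ref{lem:est}, the average of $e_te_t'$ over test block $0$ is $S+\tO(2^{-k/2})$, and the average of the sampled strings of $e$ is $\tO(2^{-k/2})$. With (\ref{eq:proxy}), this proves the first claim. It also shows that $\hat q_k$ changes by $\tO(\delta_k)$ in $L^1$ if it is built from the uncentered strings of $e$.

By Lemma~\ref{lem:noise}(iii), these strings are independent up to a negligible error in total variation. For independent strings, the mean of the estimate is $\bar q_k*\mathcal{N}(0,k^{-14}I)$. Its standard deviation at any point is at most $k^{7mp}\,\tO(2^{-k/2})$. Its expected mass outside $[-k^2,k^2]^{mp}$ is negligible. Since $p\log k=o(k)$, its expected $L^1$ distance from its mean is at most $2^{-k/2+o(k)}$. By the Markov inequality and the Borel--Cantelli lemma, that distance is eventually below $2^{-k/4}$.

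Finally, shifting $\xi$ by $\mathcal{M}^{-1}*w$ on a string shifts $e$ there by $w$. So $\|\bar q_k(\cdot+w)-\bar q_k\|_1\le C|w|$ by Lemma~\ref{lem:noise}(i). The Gaussian smoothing therefore moves $\bar q_k$ by at most $Ck^{-7}\sqrt p=o(k^{-6})$.
\end{proof}

We measure the departure from equilibrium, in both play and belief, by
$$\Delta_t:=|y_t-y_t^*|+|X_t-X_t^*|+|u_t-u_t^*|+\big\|\zeta^\circ(y_t\in\cdot\mid Y_{t-1})-\zeta^{\rm obj}(y_t\in\cdot\mid Y_{t-1})\big\|_1,$$
where $\zeta^{\rm obj}$ is the actual law of $(y_t)$ in the play under $\zeta^\circ$.

\begin{thm}\label{thm:main}
Fix $m$, and let $\zeta^\circ$ be the belief of Subsection~\ref{ss:belief}. Consider any game with $y_t\in\mathbb{R}^m$ that satisfies Assumptions~\ref{as:noise} and~\ref{as:dyn}. If every DM uses his optimal strategy for $\zeta^\circ$, then
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\Delta_t^2=0\qquad\text{almost surely.}$$
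\end{thm}

\begin{proof}
A \textit{prediction} is a pair $(g,\pi)$ of a sequence of means and a density for the next value. We use the distance $\|g-g'\|+\|\pi-\pi'\|_1$. Let $\hat\pi_t$ be the believed conditional density of $\tilde e_t$, and let $\pi_t^*$ be the true conditional density of $e_t$. The latter is a mixture of translates of $\varphi$. Since
$$y_t=f_{t,0}-\hat g_{t,0}+\tilde e_t=f_{t,0}-g_{t,0}+e_t,$$
the last term of $\Delta_t$ is at most $\|\hat\pi_t-\pi_t^*\|_1+C|g_{t,0}-\hat g_{t,0}|$. By Lemma~\ref{lem:compare} and Proposition~\ref{prop:par}, it suffices to show that the squared distance between $(\hat g_t,\hat\pi_t)$ and $(g_t^*,\pi_t^*)$ has time average zero. We pass from one to the other in three steps, working under $\bar P$ in the first two.

\textit{Step 1: from $q_k$ to $\bar q_k$.} In a main block, $(\hat g_t,\hat\pi_t)$ is obtained by conditioning $q_k$ on the earlier values of $\tilde e$ in the segment. Means beyond the segment are set to zero. If $q_k$ is the Gaussian product, the result does not depend on these values. Otherwise it depends on them through the weights of a Gaussian mixture, and the vector of weights is $\tO(1)$-Lipschitz for the sum of absolute values. By (\ref{eq:proxy}), we may condition on the values of $e$ instead, at a cost $\tO(2^{-\sqrt k})$.

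Next we replace $q_k$ by $\bar q_k$. The density $q_k$ that is used upon acceptance is determined by the end of test block $0$. By Lemma~\ref{lem:noise}(iii), up to a negligible probability we may treat it as independent of $e$ on the main block. Restrict to the event that test block $0$ passes, $|\hat S-S|\le1$ and $\|q_k-\bar q_k\|_1\le2k^{-6}$. This event is determined at the same time and holds for all large $k$. If $w$ denotes the conditioning coordinates, then
$$\int\|q_k(\cdot\mid w)-\bar q_k(\cdot\mid w)\|_1\,\bar q_k(w)\,dw\le2\|q_k-\bar q_k\|_1\le4k^{-6}.$$
To compare means, truncate each variable at norm $3k^2$. The discarded part has negligible second moment under $q_k(\cdot\mid w)$, uniformly in $w$, and under $\bar q_k$. So the expected squared distance between the two predictions is $\cO(k^4\cdot k^{-6})$. Its average over the main block exceeds $k^{-1/2}$ with probability $\cO(k^{-3/2})$, hence only finitely often. As consecutive epochs have comparable lengths, the time average tends to zero.

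\textit{Step 2: from the segment to the whole past.} Extend the stationary process to negative times. Let $(\bar g_t^i,\bar\pi_t^i)$ be the prediction under $\bar P$ given $e_{t-i},\dots,e_{t-1}$, and set
$$U_t^J:=\sup_{i,j\ge J}\big(\|\bar g_t^i-\bar g_t^j\|+\|\bar\pi_t^i-\bar\pi_t^j\|_1\big)+\sum_{n\ge J}\rho^n\sup_i|\bar g_{t,n}^i|.$$
As functions of $i$, both $\bar g_{t,n}^i$ and $\bar\pi_t^i$ are closed martingales. The second takes values in $L^1(\mathbb{R}^m)$ and is closed by $\varphi(\cdot-\cD\tilde X_t)$. Martingale convergence and Doob's inequality give $E(U_0^0)^2<\infty$ and $E(U_0^J)^2\to0$.

Compare the prediction reached in Step~1 with $(\bar g_t^t,\bar\pi_t^t)$; outside the main blocks, keep the prediction $(0,\hat\pi_t)$. The distance is at most $U_t^J$ if $t$ lies in a segment, at least $J$ stages from both of its ends. The other stages have density zero, because $p\to\infty$. There the distance is at most $2+2U_t^0$. They contribute nothing to the time average, by the ergodic theorem applied to $(U_t^0)^2\,1\{U_t^0>c\}$ with $c\to\infty$. The upper limit of the averaged squared distance is thus at most $E(U_0^J)^2$. Let $J\to\infty$.

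\textit{Step 3: from $\bar P$ to $P$.} Let $V_t$ be the total variation distance between the conditional laws of $(e_s)_{s\ge t}$ given $e_{<t}$ under $P$ and $\bar P$. Since $P$ is absolutely continuous with respect to $\bar P$, the Blackwell--Dubins theorem \cite{BD} gives $V_t\to0$ almost surely. Put $Z_t:=\sum_n\rho^n|e_{t+n}|^2$. Then $\|\pi_t^*-\bar\pi_t^t\|_1\le V_t$ and, by the Cauchy--Schwarz inequality,
$$\|g_t^*-\bar g_t^t\|^2\le CV_t\big(E^P[Z_t\mid e_{<t}]+E^{\bar P}[Z_t\mid e_{<t}]\big).$$
Under either law, $Z_t$ is within $C\rho^l$ in $L^2$ of a function of $e_{<t+l}$. So the centered variables $Z_t-E[Z_t\mid e_{<t}]$ have geometrically decaying covariances, and their averages tend to zero almost surely. The averages of $Z_t$ converge by the ergodic theorem. The two laws have the same null sets, so the expression in parentheses has bounded time averages. This completes the proof.
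\end{proof}

The list of restart values is used only to find one stabilizing parameter. For $\theta=0$,
$$\det\Big(I+\sum_{j\ge1}r_j(0)z^j\Big)=\frac{\det(I-z(\cA+\cC\cD))}{\det(I-z\cF)}.$$
Hence, for games in which $\cA+\cC\cD$ is stable, Theorem~\ref{thm:main} and Theorem~\ref{thm:gauss} below also hold with $\bar\theta_k\equiv0$, and no search is involved. This includes the games in which the environment variables enter the DMs' problems only through their costs.

\subsection{Gaussian case}

With Gaussian primitives the nonlinear part of the belief switches itself off, and we obtain a rate at every stage. No steady-state initialization is needed.

\begin{thm}\label{thm:gauss}
In the setting of Theorem~\ref{thm:main}, suppose that $X_0$, $W_0$ and $\xi_0$ are Gaussian. Then, almost surely, $\Delta_t=\cO(t^{-a})$ for every $a<1/2$. On the other hand, no strategies that depend only on each DM's own data and observations achieve $\sqrt t\,|u_t-u_t^*|\to0$ in probability in all such games.
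\end{thm}

\begin{proof}
Now $\bar q_k=\mathcal{N}(0,S)^{\otimes p}$. By Lemma~\ref{lem:dens}, $q_k=\mathcal{N}(0,\hat S)^{\otimes p}$ for all large $k$. From then on $\hat g_t=0$, $\eta_t=0$ and $\hat\pi_t=\mathcal{N}(0,\hat S)$. By (b) and Proposition~\ref{prop:par}, $\|g_t\|=\tO(\delta_k)$.

Let $\Sigma_t$ be the conditional covariance of $\tilde X_t$ given $e_{<t}$. It follows the Riccati recursion of the Kalman filter. Both $\Sigma_t$ and $E[\tilde X_t\tilde X_t']$ converge geometrically to the steady-state error covariance \cite{AM}. Their difference is the second moment of $E[\tilde X_t\mid e_{<t}]$. Since $g_{t,n}^*=\cD\cF^nE[\tilde X_t\mid e_{<t}]$, almost surely $\|g_t^*\|$ and $\|\pi_t^*-\mathcal{N}(0,S)\|_1$ decay geometrically. Lemmas~\ref{lem:compare} and~\ref{lem:dens} give $\Delta_t=\tO(\delta_k)$, and $\delta_k=t^{-1/2+o(1)}$.

For the lower bound, take one DM with scalar state and decision, $A^1=B^1=0$, $C^1=0$, $L^1=0$ and $Q^1=R^1=1$. Let $K^1$ be the first unit vector, and let $y_t=\xi_t$ have law $\mathcal{N}(\mu K^1,I)$. Then $u_t^*=-\mu$. Suppose that $\sqrt t\,|u_t+\mu|\to0$ in probability for every $\mu\in\mathbb{R}$. By dominated convergence, the same holds when $\mu$ is standard Gaussian. But then, given the DM's information, $\mu$ is Gaussian with variance $1/(t+1)$. So $\sqrt{t+1}\,|u_t+\mu|\le1$ has probability below $0.7$, a contradiction.
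\end{proof}

\section{An Example}

We describe a market in which the usual forecasting rules cannot approach the SEBEU. Let $m=1$, and let every DM have $A^i=B^i=C^i=L^i=0$ and $Q^i=R^i=K^i=1$, with $x_t^i\equiv0$. Then $u_t^i=-f_{t,0}$. The price is
$$y_t=o_t+\frac{\alpha}{N}\sum_{i=1}^Nu_t^i=o_t-\alpha f_{t,0},\qquad o_t:=Dx_t^0+\xi_t,$$
where $x_{t+1}^0=A^0x_t^0+w_t^0$ and $A^0$ is stable. Assumption~\ref{as:dyn} holds for every $\alpha\ne-1$, and
$$y_t^*=o_t-\frac{\alpha}{1+\alpha}E[o_t\mid o_{<t}].$$
Under Assumption~\ref{as:noise}, Theorem~\ref{thm:main} applies for all these $\alpha$. This includes $\alpha<-1$, where the stability condition for least squares learning \cite{BS} fails.

Now take $\alpha=1/8$, a mild negative feedback. Let $o$ be the stationary Gaussian moving average with transfer function $H(z)=(1+0.9z)^3$ and unit variance innovations $\bar e_t$. Since $|H|^2$ is positive on the unit circle, $o$ is the sum of a white noise and an independent moving average of order three. So it has the above form with $A^0$ nilpotent, and Theorem~\ref{thm:gauss} applies. Up to a term that vanishes in $L^2$, $y^*$ is the moving average of $\bar e$ with transfer function
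$$\Psi^*(z)=\frac{H(z)+\alpha}{1+\alpha}.$$
This function vanishes where $1+0.9z=\frac12\exp(\pm i\pi/3)$. These points have modulus $\sqrt3/1.8<1$. The equilibrium price is thus a noninvertible moving average, a phenomenon familiar from \cite{Fut}.

Suppose that the DMs instead use a fixed rule $f_{t,0}=\sum_{j=1}^t\pi_jy_{t-j}$ with $\sum_j|\pi_j|<\infty$. This covers autoregressions of every order and all invertible ARMA models. We claim that there is one $c>0$ such that, for all these rules,
$$\liminf_{t\to\infty}E|y_t-y_t^*|^2\ge c.$$
Indeed, let $\pi(z):=\sum_j\pi_jz^j$. For $0\le j\le t$, the coefficient of $\bar e_{t-j}$ in $y_t$ is the $j$-th coefficient of the power series $\Psi:=H/(1+\alpha\pi)$. The lower limit is therefore at least $\sum_j|\Psi_j-\Psi_j^*|^2$. When this sum is finite, $\Psi$ is analytic in the open unit disk. It has no zeros there, because $\Psi(1+\alpha\pi)=H$. If the sum could be made arbitrarily small, $\Psi^*$ would be a locally uniform limit of functions without zeros. This contradicts Hurwitz's theorem.

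The belief $\zeta^\circ$ avoids this obstruction because it never requires its moving average to be invertible. By (\ref{eq:basic}), its forecast errors are kept stable by the response of the market.

\section{Conclusion}

We showed that players need not know the system in order to reach its SEBEU. Under the uniqueness, stability and noise conditions of Assumptions~\ref{as:noise} and~\ref{as:dyn}, optimal responses to one fixed belief approach the equilibrium in time average. In the Gaussian case they do so at every stage, with the best possible exponent. The results are asymptotic, and the errors in early epochs can be very large. They also use the fact that all players hold the same belief and observe the same environment variables. Learning from different beliefs, finite-time bounds, and stagewise convergence for non-Gaussian noise are not settled here.

\appendix
\section{}

The optimal strategy (\ref{eq:br}) is derived in \cite{AY24} for beliefs with bounded second moments. We verify it for polynomially growing second moments. Drop the index $i$, and write $z_t$ for the exogenous environment variables. Let $M$ be the positive definite solution of
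$$M=Q+\beta A'MA-\beta^2A'MB\Lambda^{-1}B'MA,\qquad\Lambda:=R+\beta B'MB.$$
Put $F:=-\beta\Lambda^{-1}B'MA$ and $\bar A:=A+BF$, so that $\sqrt\beta\bar A$ is stable. Write $u_t=Fx_t+v_t$.

Since $Q$ and $R$ are positive definite and $\sum_t\beta^tE|z_t|^2<\infty$, the cost is finite exactly when $\sum_t\beta^tE(|x_t|^2+|u_t|^2)<\infty$, and is $+\infty$ otherwise. This condition is equivalent to $\sum_t\beta^tE|v_t|^2<\infty$. With $d_t:=Cz_t+w_t$ and $\vartheta_t:=(KF+L)'z_t+\beta\bar A'Md_t$, the stage cost equals
$$|v_t|_\Lambda^2+|x_t|_M^2-\beta|x_{t+1}|_M^2+\beta|d_t|_M^2+2v_t'(K'z_t+\beta B'Md_t)+2x_t'\vartheta_t .$$
Sum with the weights $\beta^t$, and note that $v_t$ enters $x_{t+n}$ with coefficient $\bar A^{n-1}B$. Up to a term independent of the strategy, the cost is $E\sum_t\beta^t(|v_t|_\Lambda^2+2v_t'\sigma_t)$, where
$$\sigma_t:=K'z_t+\beta B'Md_t+\beta B'\sum_{n\ge1}(\beta\bar A')^{n-1}\vartheta_{t+n}.$$
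The minimizer is unique up to null sets: $v_t$ is $-\Lambda^{-1}$ times the conditional mean of $\sigma_t$ given the DM's information. By independence, this is (\ref{eq:br}) with
\begin{align*}
G_0&=-\Lambda^{-1}(K'+\beta B'MC),\\
G_n&=-\beta\Lambda^{-1}B'(\beta\bar A')^{n-1}\big((KF+L)'+\beta\bar A'MC\big),\quad n\ge1,\\
H&=-\beta\Lambda^{-1}B'(I-\beta\bar A')^{-1}ME[w_0].
\end{align*}
Since $\beta\bar A$ is stable, $G_n$ decays geometrically.

\end{document}
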